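# Reasoning separately about multiple aspects in DLs: exact limits for strengthenings of rational closure

Claude

*Autonomous unpublished manuscript*

## Abstract

Rational closure has been strengthened in several ways so that a class that is exceptional in one aspect can still inherit in another. We ask whether aspects can really be kept apart, so that the conclusions about an aspect depend only on the defaults about that aspect. Our knowledge bases consist of a strict taxonomy of classes and of defaults that give the classes properties from disjoint aspect vocabularies.

For finite taxonomies whose classes other than $\top$ do not exhaust the domain, we find three exact thresholds. A strengthening of rational closure can separate aspects if and only if the taxonomy is a tree, with neither multiple inheritance nor proper coverings. Otherwise every consistent strengthening loses some conclusion when defaults about unrelated aspects are added. Two weaker conditions, triangularity and laminarity, characterize when the rational closures of the single aspects can be combined under the preferential postulates, and when any preferential closure separates aspects.

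For class languages closed under conjunction, finite or not, separation is possible exactly when the language is convex. It is therefore impossible for unrestricted $\mathcal{ALC}$ classes. For $\mathcal{EL}^\bot$ we obtain a closure that satisfies Rational Monotonicity, separates aspects, and answers queries about an aspect in polynomial time.

## Introduction

Rational closure (Lehmann and Magidor 1992) has been adapted to description logics by Casini and Straccia (2010) and by Giordano et al. (2015). Its best known weakness is the blocking of inheritance. From the defaults about plumage it concludes that penguins have feathers. When the defaults about flight are added, penguins become exceptional and the conclusion disappears.

Gliozzi (2016) traces this to the inability to reason separately about different *aspects*, and sets two requirements for a better semantics. It should treat unrelated aspects independently, and it should keep every conclusion of rational closure. The second requirement goes back to Lehmann and Magidor. The lexicographic closure (Lehmann 1995) and the multipreference closure (Giordano and Gliozzi 2021) pursue the same two aims.

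All these proposals repair the penguin example. Here we ask whether the two requirements can be met in general. We take the first one literally: **the conclusions about an aspect should depend only on the taxonomy and on the defaults about that aspect.**

There are two obstacles. To see the first, suppose that working students are both students and employees, and consider three sets of defaults.

> **SET 1 (discounts).** Typical students get a discount. Typical employees do not.
>
> **SET 2 (age).** Typical people are not young. Typical students are young.
>
> **SET 3 (offices).** Typical people have no office. Typical employees have one.

From SET 1 and SET 2, rational closure concludes that typical working students get a discount, because their age makes students exceptional. From SET 1 and SET 3 it concludes that they do not. A strengthening must draw both conclusions. Given all three sets, it must therefore give up a conclusion about discounts because of defaults about age or offices. This is the defect it was meant to remove.

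The second obstacle lies in the preferential postulates of Kraus, Lehmann and Magidor (1990). Suppose that the vehicles are exactly the boats and the cars.

> **SET 4 (floating).** Typical boats float. Typical cars do not.
>
> **SET 5 (wheels).** Typical vehicles have wheels. Typical boats have none.

SET 5 forces typical vehicles to be cars, so they do not float. Analogous defaults about sails would force them to be boats. Hence what is concluded about floating cannot depend on SET 4 alone.

We determine exactly where these obstacles arise. Consider closures that obey the preferential postulates, over a finite taxonomy whose classes other than $\top$ do not exhaust the domain.

| Requirement on the closure | It can be met iff the taxonomy is |
|---|---|
| It separates aspects (Theorem 1) | laminar |
| It keeps what the rational closure of each single aspect concludes about that aspect (Theorem 2) | triangular |
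| It separates aspects and strengthens rational closure (Theorem 3) | a tree |

Each condition is strictly stronger than the one above it. Whenever a requirement can be met, it can be met by a closure that also satisfies Rational Monotonicity.

For class languages closed under conjunction, separation is possible exactly under *convexity*, the disjunction property familiar from Horn logics (Theorem 4). There we construct a single ranked model that agrees, on every aspect, with the rational closure of that aspect alone. Thus multiple inheritance is compatible with separation and with all the rationality postulates. What has to be abandoned is the rational closure of the whole knowledge base.

We first recall rational closure and define separation. We then prove the results on finite taxonomies, and finally treat whole concept languages.

## The operator T and rational closure

We use the logic $\mathcal{ALC}+\mathbf T_{\mathsf R}$ of Giordano et al. (2015), without ABoxes. A knowledge base (KB) is a finite set of *strict inclusions* $C\sqsubseteq D$ and *defaults* $\mathbf T(C)\sqsubseteq D$, where $C,D$ are $\mathcal{ALC}$ concepts. We call $C$ the antecedent and $D$ the consequent of the default. An element *violates* the default if it belongs to $C\sqcap\neg D$.

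A ranked interpretation is an $\mathcal{ALC}$ interpretation with a rank function $k:\Delta\to\mathbb N$. The *typical* instances of $C$ are its instances of least rank, and $\mathbf T(C)\sqsubseteq D$ holds if they all belong to $D$. We write $K\models q$ if the inclusion $q$ holds in every model of $K$. We also use pairs as ranks. They are compared lexicographically and will take only finitely many values.

The disjoint union of two models of $K$ is a model of $K$, even if the ranks in one of them are first increased by a constant. Indeed, a typical instance in the union is typical in its own component.

If the strict part of $K$ is satisfiable, let $I_K$ be an interpretation of it in which every concept satisfiable with respect to it is nonempty. A disjoint union of models provides one.

Call $K$ *coherent* if it has a model in which the antecedents of all its defaults are nonempty. We can add to such a model a copy of $I_K$, ranked above the typical instances of all the antecedents. So a coherent KB has a model in which every concept satisfiable with respect to its strict part is nonempty.

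Let $K$ be coherent and let $\mathcal E_0$ be the set of its defaults. Let $\mathcal E_{j+1}$ consist of the defaults in $\mathcal E_j$ whose antecedent has, in $I_K$, only instances that violate some member of $\mathcal E_j$. This sequence reaches $\emptyset$. To see this, take a model with nonempty antecedents: an element of least rank among the instances of the antecedents of $\mathcal E_j$ violates no member of $\mathcal E_j$. Put

$$z(x)=\min\{j : x \text{ violates no member of } \mathcal E_j\}.$$

A default belongs to $\mathcal E_t$ exactly when its antecedent has no instance $x$ with $z(x)<t$.

The *rational closure* $RC(K)$ is the set of inclusions true in $(I_K,z)$. This is the minimal canonical model characterization of Giordano et al. (2015), and $z$ is the ranking of Pearl (1990).

## Closures that separate aspects

Fix pairwise disjoint infinite vocabularies $\Sigma_0,\Sigma_1,\dots,\Sigma_n$ of concept and role names, with $n\ge3$. The first describes the classes. The others are the aspects.

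**Definition 1 (Taxonomies).** A *taxonomy* is a pair $(\mathcal O,\mathcal C)$. Here $\mathcal O$ is a finite set of strict inclusions over $\Sigma_0$, and $\mathcal C$ is a set of $\Sigma_0$-concepts, called *classes*, that are satisfiable with respect to $\mathcal O$. We assume $\top\in\mathcal C$ and identify equivalent classes. The taxonomy is:

- *finite* if $\mathcal C$ is finite;
- *open* if $\top$ is not covered by finitely many other classes;
- *convex* if, for all classes, $Q\sqsubseteq C_1\sqcup\dots\sqcup C_m$ implies $Q\sqsubseteq C_j$ for some $j$;
- a *tree* if it is convex and the superclasses of each class form a chain.

**Definition 2 (KBs over a taxonomy).** A KB *over* $(\mathcal O,\mathcal C)$ has the form $K=\mathcal O\cup K_1\cup\dots\cup K_n$. Each $K_i$ consists of strict inclusions over $\Sigma_i$ and of defaults $\mathbf T(C)\sqsubseteq D$, where $C$ is a class and $D$ is a $\Sigma_i$-concept. Any inclusion of the latter form, whether or not it belongs to $K$, is said to be *about aspect $i$*.

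Satisfiability and subsumption are understood with respect to $\mathcal O$ for $\Sigma_0$-concepts, and with respect to the strict part of $K_i$ for $\Sigma_i$-concepts. Classically, the aspects are independent of each other and of the classes.

**Lemma 1.** *If $P_i$ is a satisfiable $\Sigma_i$-concept for each $i=0,\dots,n$, then $P_0\sqcap\dots\sqcap P_n$ has an instance in $I_K$.*

**Proof.** For each $i$ take a model of the strict inclusions over $\Sigma_i$ in which $P_i$ is nonempty, and form the product of the domains. Let the concept names of $\Sigma_i$ test the $i$-th coordinate. Let the roles of $\Sigma_i$ act on that coordinate and leave the others unchanged. By induction on concepts, a tuple satisfies a $\Sigma_i$-concept iff its $i$-th coordinate does. So the product satisfies the strict part of $K$, and the conjunction is nonempty in it. ∎

**Definition 3 (Closures).** A *closure* for a taxonomy assigns to every coherent KB $K$ over it a set $F(K)$ of inclusions such that:

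1. $K\subseteq F(K)$;
2. $F(K)$ contains everything entailed by its finite subsets;
3. $F(K)$ does not contain $Q\sqsubseteq\bot$ for any class $Q$.

It *strengthens rational closure* if $RC(K)\subseteq F(K)$ for all $K$. It is *rational* if it satisfies Rational Monotonicity: whenever $F(K)$ contains $\mathbf T(C)\sqsubseteq D$ but not $\mathbf T(C)\sqsubseteq\neg E$, it contains $\mathbf T(C\sqcap E)\sqsubseteq D$.

Condition 2 is the DL form of the preferential postulates, since ranked and preferential entailment coincide for conditionals (Lehmann and Magidor 1992). By conditions 2 and 3, $F(K)$ never contains both $\mathbf T(Q)\sqsubseteq A$ and $\mathbf T(Q)\sqsubseteq\neg A$ for a class $Q$.

Choosing for each $K$ a ranked model of $K$ based on $I_K$, and taking the inclusions true in it, gives a rational closure in the sense of Definition 3.

**Definition 4 (Separation).** A closure $F$ is:

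- *separating* if $F(K)$ and $F(K')$ contain the same inclusions about aspect $i$ whenever $K_i=K_i'$;
- *persistent* if, whenever $K\subseteq K'$ and $K_i=K'_i$, every inclusion about aspect $i$ in $F(K)$ is in $F(K')$;
- *inheriting* if, whenever the consequents in $K_i$ are jointly satisfiable, $\mathbf T(C')\sqsubseteq D\in K_i$ and $C\sqsubseteq C'$ imply $\mathbf T(C)\sqsubseteq D\in F(K)$ for all classes $C$.

Separation implies persistence. Persistence allows other aspects to add conclusions, but not to destroy them. The penguin example shows that rational closure is neither persistent nor inheriting.

### Groups of classes

Let the taxonomy be finite. The *profile* of an element is the set of classes to which it belongs. Let $W$ be the set of profiles that occur in models of $\mathcal O$.

**Definition 5 (Groups).** An enumeration of $W$ induces a partition of $\mathcal C$: two classes lie in the same block if the first profile containing them is the same. Such partitions are *attainable*. Let $\Pi$ be the set of attainable partitions that have no attainable proper refinement. Their blocks are called *groups*.

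The taxonomy is *laminar* if any two groups are disjoint or nested. It is *triangular* if the partition into singletons is attainable. Equivalently, the classes can be listed so that each has an instance outside all the later ones.

Intuitively, a group is a set of classes that defaults can force to have the same typical instances.

Every triangular taxonomy is laminar. Every finite convex taxonomy is triangular: list superclasses before their subclasses, and note that no class is then covered by the later ones.

All these conditions can be tested in exponential time. One computes $W$ by $2^{|\mathcal C|}$ satisfiability tests. A partition is then attainable iff its blocks can be ordered so that each is what remains of some profile after the earlier blocks are removed.

**Example 1.** The classes $\top$, *Student*, *Employee* and *Student* $\sqcap$ *Employee* form a convex taxonomy that is not a tree.

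The taxonomy of SET 4 is not laminar, since {*Vehicle*, *Boat*} and {*Vehicle*, *Car*} are both groups.

Finally, take classes $\top,C_1,\dots,C_4$, and let $\mathcal O$ permit exactly the profiles $\emptyset,12,34,123,134$. Here we write only the indices and omit $\top$. The first nonempty profile in any enumeration contains $12$ or $34$. The members of $\Pi$ are $\top\,|\,12\,|\,3\,|\,4$ and $\top\,|\,34\,|\,1\,|\,2$. This taxonomy is laminar but not triangular.

The next two lemmas pass from partitions to models and back.

**Lemma 2.** *Let $\pi$ be attainable. For each block $B$ and aspect $i$, let $S_{i,B}$ be a satisfiable $\Sigma_i$-concept. Then $I_K$ has a rank function such that, for all $C\in B$ and all $\Sigma_i$-concepts $D$,*
$$\mathbf T(C)\sqsubseteq D\ \text{ holds}\iff S_{i,B}\sqsubseteq D .$$

**Proof.** Let $w_1,\dots,w_r$ induce $\pi$, and let $B_j=w_j\setminus(w_1\cup\dots\cup w_{j-1})$. Give an element $x$ with profile $w_j$ the rank $(j,c)$, where $c$ is the number of aspects $i$ with $x\notin S_{i,B_j}$. If $B_j$ is empty, put $c=0$.

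By Lemma 1, the typical instances of $C\in B_j$ are exactly the elements with profile $w_j$ that belong to every $S_{i,B_j}$. By the same lemma, one of them lies outside $D$ iff $S_{i,B_j}\sqcap\neg D$ is satisfiable. ∎

**Lemma 3.** *Take a ranked model of $\mathcal O$ in which all classes are nonempty, and an element $x$ that is typical for some class. There is an attainable partition such that:*

- *the classes in each block have a common typical instance;*
- *one block is the set of all classes for which $x$ is typical.*

**Proof.** For each profile $w$ that occurs in the model, choose an element $x_w$ of least rank among those with that profile. Since $x$ is typical for some class, we may choose $x$ for its own profile.

Enumerate these profiles by nondecreasing rank of $x_w$, placing the profile of $x$ first among those of its rank. Append the remaining members of $W$.

If $w$ is the first profile containing $C$, then $x_w$ is a typical instance of $C$. This gives the first claim. The profiles before that of $x$ are exactly those that occur at a strictly lower rank, which gives the second. ∎

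For a set $B$ of classes, let $D_i(B)$ be the conjunction of the consequents of those defaults in $K_i$ whose antecedent lies in $B$. The empty conjunction is $\top$. A partition is *compatible* with $K$ if $D_i(B)$ is satisfiable for all its blocks $B$ and all $i$. Refinement preserves compatibility.

For $\pi\in\Pi$, choose pairwise disjoint satisfiable Boolean $\Sigma_2$-concepts $G_B$, one for each block, and put
$$L_\pi=\{\mathbf T(C)\sqsubseteq G_B : C\in B\in\pi\}.$$

**Lemma 4.**

*(a) $K$ is coherent iff some $\pi\in\Pi$ is compatible with $K$.*

*(b) Let $K$ be coherent and contain $L_\pi$. If $C,C'$ lie in the same block of $\pi$ and $\mathbf T(C')\sqsubseteq D\in K$, then $K\models\mathbf T(C)\sqsubseteq D$.*

**Proof.** (a) If $K$ is coherent, apply Lemma 3 to a model of $K$ with all classes nonempty. The resulting partition is compatible with $K$, and so is any member of $\Pi$ that refines it. Conversely, apply Lemma 2 with $S_{i,B}=D_i(B)$.

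(b) Let $x$ be a typical instance of $C$ in a model of $K$. Add a disjoint model of $K$ in which all classes are nonempty, with its ranks raised above that of $x$. The union is a model of $K$ in which $x$ is still typical for $C$.

Let $\pi'$ be the partition given by Lemma 3. The classes in a block of $\pi'$ have a common typical instance, and the concepts $G_B$ are disjoint. Hence $\pi'$ refines $\pi$. Since $\pi\in\Pi$, we get $\pi'=\pi$.

So the set of classes for which $x$ is typical is the block of $\pi$ containing $C$. Thus $x$ is typical for $C'$, and $x\in D$. ∎

## Separation and the preferential postulates

We begin without any reference to rational closure.

**Theorem 1.** *For a finite taxonomy, the following are equivalent.*

1. *It is laminar.*
2. *It has a separating closure.*
3. *It has a separating closure that is rational and inheriting.*

**Proof.** (3)⇒(2) is immediate.

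(2)⇒(1). Suppose that groups $B\in\pi$ and $B'\in\pi'$ are neither disjoint nor nested. Choose
$$Q\in B\cap B',\qquad C\in B\setminus B',\qquad C'\in B'\setminus B .$$
For a concept name $A\in\Sigma_1$, put $K_1=\{\mathbf T(C)\sqsubseteq A,\ \mathbf T(C')\sqsubseteq\neg A\}$.

Both $\pi$ and $\pi'$ place $C$ and $C'$ in different blocks. By Lemma 4(a), the KBs $\mathcal O\cup K_1\cup L_\pi$ and $\mathcal O\cup K_1\cup L_{\pi'}$ are coherent. By Lemma 4(b), the first entails $\mathbf T(Q)\sqsubseteq A$ and the second entails $\mathbf T(Q)\sqsubseteq\neg A$.

The two KBs agree on aspect 1. A separating closure would therefore draw both conclusions from each of them, which is impossible.

(1)⇒(3). For a set $B$ of classes, let ${\uparrow}B$ consist of its members and all their superclasses. Put
$$S_i(B)=\begin{cases}D_i({\uparrow}B)&\text{if this concept is satisfiable,}\\ D_i(B)&\text{otherwise.}\end{cases}$$

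Let $K$ be coherent, and choose $\pi\in\Pi$ compatible with it. By laminarity, the groups containing a class $C$ form a chain. Let $B_i(C)$ be the largest of them on which $D_i$ is satisfiable. It exists because the block of $C$ in $\pi$ is such a group. **It depends on $K$ only through $K_i$.**

Suppose $C$ and $C'$ lie in the same block of $\pi$. Then $B_i(C)$ and $B_i(C')$ both contain that block, and hence both contain $C$ and $C'$. By maximality they are equal.

We may therefore apply Lemma 2 to $\pi$, assigning $S_i(B_i(C))$ to the block of $C$. This concept is satisfiable and implies the consequents given for $C$ in $K_i$. So we obtain a model of $K$.

Let $F(K)$ be the set of inclusions true in this model. Then $F$ is rational. For an inclusion about aspect $i$,
$$\mathbf T(C)\sqsubseteq D\in F(K)\iff S_i(B_i(C))\sqsubseteq D .$$
The right side depends only on $K_i$, so $F$ is separating. If the consequents in $K_i$ are jointly satisfiable, the first case in the definition of $S_i$ applies, so $F$ is inheriting. ∎

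Persistence, unlike separation, is always available if Rational Monotonicity is not required.

**Proposition 1.** *Every finite taxonomy has a persistent, inheriting closure.*

**Proof.** For each $\pi\in\Pi$ compatible with $K$, take the model of Lemma 2 with $S_{i,B}=S_i(B)$. Let $F(K)$ consist of the inclusions true in all these models. This is an inheriting closure.

What each model says about aspect $i$ depends only on $\pi$ and $K_i$. Enlarging the other aspects can only reduce the set of compatible partitions. Hence no conclusion about aspect $i$ is lost. ∎

## Relation with rational closure

The most direct way to reason separately is to compute one rational closure for each aspect. The next theorem says when the results fit into a single preferential theory. Its second condition does not assume separation.

**Theorem 2.** *For a finite open taxonomy, the following are equivalent.*

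1. *It is triangular.*
2. *There is a closure $F$ such that, for all $K$ and $i$, $F(K)$ contains every inclusion about aspect $i$ in $RC(\mathcal O\cup K_i)$.*
3. *There is a rational, separating closure whose inclusions about aspect $i$ are exactly those of $RC(\mathcal O\cup K_i)$, for all $K$ and $i$.*

**Proof.** (3)⇒(2) is immediate.

(1)⇒(3). Consider the sequence $\mathcal E_j$ and the ranking $z$ of $\mathcal O\cup K_i$. For a class $C$, let $t$ be the least value of $z$ on $C$, and put
$$S_{i,\{C\}}=\bigsqcup_{w\in W,\ C\in w}\ \ \sqcap\,\{D' : \mathbf T(C')\sqsubseteq D'\in\mathcal E_t,\ C'\in w\}.$$

The typical instances of $C$ are those that violate no member of $\mathcal E_t$. Hence $S_{i,\{C\}}$ is satisfiable. By Lemma 1, it implies a $\Sigma_i$-concept $D$ iff $\mathbf T(C)\sqsubseteq D\in RC(\mathcal O\cup K_i)$.

Apply Lemma 2 to the partition into singletons. The resulting model has exactly the required inclusions about each aspect. In particular it satisfies $K$.

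(2)⇒(1). Suppose that the taxonomy is not triangular, and take $\pi\in\Pi$. By openness, $\{\top\}$ is a profile. Moving it to the front of an enumeration splits $\top$ off from its block and changes nothing else. So $\{\top\}$ is a block of $\pi$.

Some other block contains two distinct classes $C,C'$, and we may assume $C'\not\sqsubseteq C$. Put
$$K_1=\{\mathbf T(\top)\sqsubseteq A,\ \mathbf T(C)\sqsubseteq\neg A\}.$$
An instance of $C'\sqcap\neg C\sqcap A$ violates neither default. Hence $RC(\mathcal O\cup K_1)$ contains $\mathbf T(C')\sqsubseteq A$.

By Lemma 4, however, $\mathcal O\cup K_1\cup L_\pi$ is coherent and entails $\mathbf T(C')\sqsubseteq\neg A$. A closure as in (2) would contain both inclusions. ∎

The positive direction uses little about rational closure. Suppose a procedure looks only at $K_i$ and gives each class a satisfiable $\Sigma_i$-concept that implies the class's own consequents. On a triangular taxonomy, Lemma 2 turns any such procedure into a rational, separating closure.

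We now come to the question raised in the Introduction.

**Theorem 3.** *For a finite open taxonomy, the following are equivalent.*

1. *It is a tree.*
2. *Some persistent closure strengthens rational closure.*
3. *Some rational, separating closure strengthens rational closure.*

**Proof.** (3)⇒(2) is immediate.

(2)⇒(1). If the taxonomy is not a tree, one of the following cases occurs.

*Case A (covering).* There are classes with $Q\sqsubseteq C_1\sqcup\dots\sqcup C_m$, where no $C_j$ subsumes $Q$. Take a minimal such cover. Then $m\ge2$, and each $Q\sqcap C_j$ has an instance outside the other $C_l$.

*Case B (multiple inheritance).* Some class $Q$ has incomparable superclasses $C_1,C_2$. Put $m=2$.

In both cases, no $C_j$ is $\top$ and each $C_j$ has an instance outside the others. Take concept names $A\in\Sigma_1$, $G\in\Sigma_2$ and $H\in\Sigma_3$, and put
$$\begin{aligned}
K_1&=\{\mathbf T(C_1)\sqsubseteq A\}\cup\{\mathbf T(C_j)\sqsubseteq\neg A: j\ge2\},\\
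K_2&=\{\mathbf T(\top)\sqsubseteq G,\ \mathbf T(C_1)\sqsubseteq\neg G\},\\
K_3&=\{\mathbf T(\top)\sqsubseteq H\}\cup\{\mathbf T(C_j)\sqsubseteq\neg H: j\ge2\}.
\end{aligned}$$

The KB $K=\mathcal O\cup K_1\cup K_2\cup K_3$ is coherent. To see this, rank $I_K$ as follows.

- Rank 0 goes to the instances of $G\sqcap H$ outside all the $C_j$. They exist by openness.
- Rank 1 goes to the elements that lie in exactly one $C_j$ and satisfy the consequents given for that $C_j$.
- Rank 2 goes to all other elements.

Let $K'=\mathcal O\cup K_1\cup K_2$ and $K''=\mathcal O\cup K_1\cup K_3$. Both are coherent, being subsets of $K$. We show that their rational closures disagree about $Q$.

In Case A, an element that violates no default of $K'$ lies outside $C_1$. Such an element exists in $Q$: take an instance of $Q\sqcap C_2\sqcap\neg A\sqcap G$ outside $C_1$. So the typical instances of $Q$ lie in $C_2\sqcup\dots\sqcup C_m$ and violate nothing. Therefore $\mathbf T(Q)\sqsubseteq\neg A\in RC(K')$.

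Similarly, an instance of $Q\sqcap C_1\sqcap A\sqcap H$ outside the other $C_j$ violates no default of $K''$. Every instance of $Q$ that violates nothing lies in $C_1$ and satisfies $A$. Therefore $\mathbf T(Q)\sqsubseteq A\in RC(K'')$.

In Case B, every instance of $C_1$ violates a default of $K'$, while an instance of $C_2\sqcap\neg C_1\sqcap\neg A\sqcap G$ violates none. Thus $\mathcal E_1$ consists of the two defaults with antecedent $C_1$. The typical instances of $Q$ are then its instances in $A\sqcap\neg G$, so $\mathbf T(Q)\sqsubseteq A\in RC(K')$. By symmetry, $\mathbf T(Q)\sqsubseteq\neg A\in RC(K'')$.

In either case, a persistent strengthening would put both $\mathbf T(Q)\sqsubseteq A$ and $\mathbf T(Q)\sqsubseteq\neg A$ into $F(K)$. This is impossible.

(1)⇒(3). Let $d(C)$ be the number of proper superclasses of $C$, and write $D_i(C)$ for $D_i(\{C\})$. On $I_K$ define
$$c(x)=\sum_{i=1}^n\ \ \sum_{C\in\mathcal C,\ x\in C\sqcap\neg D_i(C)}2^{d(C)} .$$
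Give $x$ the rank $(z(x),c(x))$, where $z$ is the ranking of the whole KB.

This ranking refines $z$. The inclusions true in it therefore include $RC(K)$ and define a rational strengthening of rational closure. It remains to prove separation.

Fix a class $Q$, with chain of superclasses $Q=C_0\sqsubset C_1\sqsubset\dots\sqsubset C_m=\top$. Then $d(C_j)=m-j$. For each aspect $i$, go through $D_i(C_0),\dots,D_i(C_m)$ in this order, keeping each concept that is consistent with those already kept. Let $R_i$ be the conjunction of the concepts kept. It is satisfiable and depends only on $K_i$.

Call an instance of $Q$ *ideal* if it belongs to every $R_i$ and to no class outside the chain. By convexity and Lemma 1, ideal instances exist. Moreover, if a $\Sigma_i$-concept $D$ does not subsume $R_i$, then some ideal instance lies outside $D$.

*Ideal instances minimize $c$ on $Q$, and every minimizer belongs to every $R_i$.* Consider the part of $c$ that comes from aspect $i$ and the chain. An instance of $R_i$ fails exactly the discarded concepts.

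Suppose that $x\in Q$ is not in $R_i$, and let $D_i(C_j)$ be the first kept concept that it fails. Then $x$ satisfies the earlier kept concepts, so it fails the earlier discarded ones. In addition it pays $2^{m-j}$, which exceeds the sum of all later weights. So it pays strictly more than an instance of $R_i$. Classes outside the chain can only add to the cost, and add nothing for an ideal instance. This proves the claim.

*Ideal instances minimize $z$ on $Q$.* Let $t$ be the least value of $z$ on $Q$, attained at $x_0$. The classes of the chain that have no instance with $z<t$ form an initial segment $C_0,\dots,C_l$. The defaults of $\mathcal E_t$ with antecedent in the chain are exactly those with antecedent in this segment.

Since $x_0$ violates none of them, $D_i(C_0)\sqcap\dots\sqcap D_i(C_l)$ is satisfiable for each $i$. All its conjuncts are therefore kept. So an ideal instance violates no member of $\mathcal E_t$, which proves the claim.

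The typical instances of $Q$ thus include all ideal instances and lie in every $R_i$. Hence an inclusion $\mathbf T(Q)\sqsubseteq D$ about aspect $i$ holds iff $R_i\sqsubseteq D$. This depends only on $K_i$. ∎

The proof of (2)⇒(1) uses no preferential postulate. It needs only that $F$ contains rational closure and does not draw two opposite conclusions about $Q$. It therefore applies to the lexicographic closure, the multipreference closure and relevant closure (Casini et al. 2014). It also applies to the semantics of Gliozzi (2016), which on these KBs must either lose a conclusion or declare $Q$ empty.

## From taxonomies to concept languages

We now let $\mathcal C$ be infinite, so that it can be a whole concept language.

For the positive result we also allow richer KBs. In an *extended* KB, the defaults of $K_i$ have the form $\mathbf T(C\sqcap P)\sqsubseteq D$, where $C$ is a class and $P,D$ are $\Sigma_i$-concepts. Each aspect may thus have its own chains of conditions and exceptions.

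**Theorem 4.**

*(a) Over a convex taxonomy, every coherent extended KB $K$ has a ranked model $\mathcal M_K$ with the following property. For every class $Q$, all satisfiable $\Sigma_j$-concepts $P_j$ $(1\le j\le n)$, every aspect $i$ and every $\Sigma_i$-concept $D$,*
$$\mathcal M_K\models\mathbf T(Q\sqcap P_1\sqcap\dots\sqcap P_n)\sqsubseteq D\iff \mathbf T(Q\sqcap P_i)\sqsubseteq D\in RC(\mathcal O\cup K_i).$$
*In particular, the taxonomy has a rational, inheriting, separating closure.*

*(b) If $\mathcal C$ is closed under satisfiable conjunctions and the taxonomy is not convex, it has no separating closure.*

**Proof.** (a) Let $\mathcal A$ be the finite set of classes that occur in the antecedents of $K$. For an element $x$ of $I_K$, let $N(x)$ be the set of members of $\mathcal A$ containing $x$. For a class $Q$, let $N(Q)$ be the set of members of $\mathcal A$ subsuming $Q$. Every instance $x$ of $Q$ has $N(x)\supseteq N(Q)$. By convexity, some instance has equality.

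Define $z_j$ on $I_K$ from the sequence $\mathcal E_0,\mathcal E_1,\dots$ of the KB $\mathcal O\cup K_j$. By Lemma 1, $(I_K,z_j)$ agrees with $RC(\mathcal O\cup K_j)$ on inclusions built from Boolean combinations of $\Sigma_0$-concepts and $\Sigma_j$-concepts. Let $\mathcal M_K$ be $I_K$ with the rank
$$k(x)=\Big(|N(x)|,\ \sum_{j=1}^n z_j(x)\Big).$$

Write $U=Q\sqcap P_1\sqcap\dots\sqcap P_n$. Let $t_j$ be the least value of $z_j$ on $Q\sqcap P_j$, and let $x_j$ be any element attaining it.

By Lemma 1, there is $y\in U$ with $N(y)=N(Q)$ that agrees with each $x_j$ on the $\Sigma_j$-concepts in the defaults of $K_j$, and with $x_i$ on $D$. Since $N(y)\subseteq N(x_j)$, every default of $K_j$ violated by $y$ is violated by $x_j$. Hence $z_j(y)=t_j$ for every $j$.

It follows that the typical instances of $U$ are exactly its elements $x$ with $N(x)=N(Q)$ and $z_j(x)=t_j$ for all $j$.

If the right side of the equivalence holds, all these elements belong to $D$. If it fails, choose $x_i$ outside $D$. Then $y$ is a typical instance of $U$ outside $D$. This proves the equivalence.

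Taking $P_j=\top$ for $j\ne i$ shows that $\mathcal M_K$ satisfies the defaults of $K_i$, so it is a model of $K$. Taking every $P_j=\top$ gives separation. For a KB as in Definition 2 whose consequents in $K_i$ are jointly satisfiable, each class has an instance with $z_i=0$. This gives inheritance.

(b) Take a class $Q$ covered by finitely many classes, none of which subsumes it. Intersect them with $Q$ and pass to a minimal cover. We obtain $Q\equiv C_1\sqcup\dots\sqcup C_m$ with $m\ge2$, where each class $C_l$ has an instance outside the others.

With concept names $A\in\Sigma_1$ and $G\in\Sigma_2$, put, for $j=1,2$,
$$K_1=\{\mathbf T(C_1)\sqsubseteq A,\ \mathbf T(C_2)\sqsubseteq\neg A\},\qquad L_j=\{\mathbf T(Q)\sqsubseteq G\}\cup\{\mathbf T(C_l)\sqsubseteq\neg G:l\ne j\}.$$

The KB $\mathcal O\cup K_1\cup L_j$ is coherent. Give rank 0 to the instances of $G$ that lie in $C_j$ and in no other $C_l$, and satisfy the consequent given for $C_j$. Give rank 1 to the elements that lie in exactly one $C_l$, with $l\ne j$, and satisfy its consequents. Give rank 2 to the rest.

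In any model of this KB, a typical instance of $Q$ is typical for each $C_l$ containing it. It therefore lies in $C_j$. So the KB entails $\mathbf T(Q)\sqsubseteq A$ for $j=1$, and $\mathbf T(Q)\sqsubseteq\neg A$ for $j=2$. This contradicts separation. ∎

The model $\mathcal M_K$ carries a natural preference relation for each aspect: let $x<_i y$ compare the pairs $(|N(x)|,z_i(x))$ and $(|N(y)|,z_i(y))$ lexicographically. If $x$ is preferred to $y$ in some aspect and $y$ is preferred to $x$ in none, then $k(x)<k(y)$. This is the Pareto condition (a) of Gliozzi (2016). Her specificity condition (b), whose purpose is to strengthen rational closure, is not imposed.

The construction has a price. If $C'\in\mathcal A$ is a proper subclass of a class $C$, then typical instances of $C$ lie outside $C'$, even when no default makes $C'$ exceptional.

**Corollary 1.** *Let $\mathcal O$ be a satisfiable $\mathcal{EL}^\bot$ TBox, and let $\mathcal C$ consist of all satisfiable $\mathcal{EL}^\bot$ concepts over $\Sigma_0$. This taxonomy has a rational, inheriting, separating closure. If the coherent extended KB and the query are also built from $\mathcal{EL}^\bot$ concepts, the queries of Theorem 4(a) are decidable in polynomial time.*

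**Proof.** We use two standard facts (Baader, Brandt and Lutz 2005; Lutz and Wolter 2010). Subsumption in $\mathcal{EL}^\bot$ is decidable in polynomial time. An $\mathcal{EL}^\bot$ TBox entails $C\sqsubseteq D_1\sqcup\dots\sqcup D_m$, for $\mathcal{EL}^\bot$ concepts and $m\ge1$, only if it entails some $C\sqsubseteq D_j$. The second fact is convexity, so Theorem 4(a) applies.

Given $Q\sqcap P$ and a set $\mathcal E\subseteq K_i$ of defaults, start with $S=P$. As long as some unused default $\mathbf T(C\sqcap P')\sqsubseteq D'$ in $\mathcal E$ has $Q\sqsubseteq C$ and $S\sqsubseteq P'$, conjoin $D'$ to $S$.

Every instance of $Q\sqcap P$ that violates no member of $\mathcal E$ belongs to the final $S$. Conversely, if $S$ is satisfiable, convexity and Lemma 1 give an instance of $Q\sqcap S$ outside the antecedents of all unused defaults. It violates no member of $\mathcal E$, and it can be chosen outside $D$ whenever $S\not\sqsubseteq D$.

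Polynomially many runs of this procedure compute the sequence $\mathcal E_j$ for $\mathcal O\cup K_i$ and decide the query. ∎

When the classes are closed under disjunction, Rational Monotonicity can be incompatible even with persistence.

**Proposition 2.** *Suppose that $\mathcal C$ contains pairwise disjoint classes $X_1,X_2,Y_1,Y_2$ and the four unions $X_a\sqcup Y_b$. Then no closure is both rational and persistent.*

**Proof.** Let $K_1$ contain, for $a=1,2$,
$$\mathbf T(X_a)\sqsubseteq A,\qquad \mathbf T(Y_a)\sqsubseteq\neg A,\qquad \mathbf T(X_a\sqcup Y_a)\sqsubseteq A .$$
For $\{a,b\}=\{1,2\}$, put $L_a=\{\mathbf T(X_a)\sqsubseteq\neg G,\ \mathbf T(X_a\sqcup Y_b)\sqsubseteq G\}$.

The KB $\mathcal O\cup K_1\cup L_a$ is coherent. Give ranks $0,1,2,3$ to
$$X_b\sqcap A,\qquad Y_b\sqcap\neg A\sqcap G,\qquad X_a\sqcap A\sqcap\neg G,\qquad Y_a\sqcap\neg A$$
respectively, and rank 4 to the rest. In every model of this KB, the typical instances of $X_a\sqcup Y_b$ are typical instances of $Y_b$. So it entails $\mathbf T(X_a\sqcup Y_b)\sqsubseteq\neg A$.

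Let $U$ be the union of the four disjoint classes, and let $F$ be rational. We have $\mathcal O\cup K_1\models\mathbf T(U)\sqsubseteq A\sqcap(X_1\sqcup X_2)$. As $U$ cannot be declared empty, there is an $a$ for which $\mathbf T(U)\sqsubseteq\neg X_a$ is not in $F(\mathcal O\cup K_1)$.

Then $\mathbf T(U)\sqsubseteq\neg(X_a\sqcup Y_b)$ is not in it either. Rational Monotonicity gives $\mathbf T(X_a\sqcup Y_b)\sqsubseteq A$. This conclusion cannot survive the addition of $L_a$. ∎

**Corollary 2.** *If $\mathcal O$ is empty and every satisfiable $\mathcal{ALC}$ concept over $\Sigma_0$ is a class, then there is no separating closure, no rational persistent closure, and no persistent strengthening of rational closure. The same holds in propositional logic.*

**Proof.** The first two claims follow from Theorem 4(b) and Proposition 2. For the third, restrict the closure to the first taxonomy of Example 1 and apply Theorem 3. None of the counterexamples uses roles. ∎

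## Conclusions and Related Works

For knowledge bases of the form studied here, the two aims of separating aspects and strengthening rational closure can be met together, on finite open taxonomies, only for trees. If the second aim is dropped, separation is compatible with all the rationality postulates on every convex taxonomy, including those of $\mathcal{EL}^\bot$.

The question and the notion of an aspect come from Gliozzi (2016) and Giordano and Gliozzi (2018). There an aspect is a single consequent. Here it is a vocabulary, so that a property and its negation belong to the same aspect. The requirement of containing rational closure is Thesis 5.25 of Lehmann and Magidor (1992). The informal "presumption of independence" is due to Lehmann (1995), and the lexicographic construction was also found by Benferhat et al. (1993).

It is an old objection to Pearl's ranking that it settles conflicts between defaults that seem unrelated (Geffner and Pearl 1992). Case B of Theorem 3 exploits this phenomenon. The theorem adds that no strengthening can escape its effects, and identifies the taxonomies on which it does no harm. The skeptical construction of Proposition 1 is in the spirit of Geffner and Pearl's conditional entailment.

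The closest formal independence postulates are syntax splitting (Kern-Isberner, Beierle and Brewka 2020) and conditional syntax splitting (Heyninck et al. 2023). The latter holds for the lexicographic closure and for system W (Komo and Beierle 2022), and has been used to explain their treatment of inheritance. It applies to *safe* splittings, in which every valuation of the shared vocabulary can be completed without violating the defaults of either part. Safety fails when a shared class inherits conflicting defaults in one aspect, as penguins do in the aspect of flight. Our results concern this unsafe situation. In particular, Theorem 4(a) gives both relevance and independence over a convex taxonomy, with no safety condition and for incomplete descriptions of the class.

Other approaches obtain inheritance by reasoning locally. Casini and Straccia (2013) combine rational closure with inheritance networks, and Casini, Straccia and Meyer (2019) give polynomial procedures in the $\mathcal{EL}$ family. The logic $\mathcal{DL}^N$ (Bonatti et al. 2015) treats overriding default by default. Giordano and Theseider Dupré (2020) attach preferences to concepts rather than to aspects. The polynomial computation of the rational closure of one aspect in Corollary 1 is thus not new. What is new is that all these separate computations hold together in one ranked model.

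Our negative results apply to every formalism that includes the KBs of Definition 2. The positive results assume that no strict axiom links an aspect to the classes or to another aspect. They also exclude defaults between classes and ABoxes. Extending them in these directions remains open. So does an exact description of the taxonomies that admit a rational persistent closure: Theorem 1 gives a sufficient condition, and Proposition 2 an obstruction.
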